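# How Many Sources Must Be Observed Twice in Heteroskedastic Linear Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear regression in $\mathbb{R}^d$ from $n$ sources with unknown noise variances, of which at least $m$ are at most 1. Earlier work treats one observation per source and two observations per source as separate models. We ask what lies between them: after seeing one observation from every source, the learner may adaptively *revisit* $B$ sources. We determine the minimax error in terms of $n,m,d,B$ up to logarithmic factors, outside a polylogarithmic window around one critical budget. For constant $d$, about $\sqrt n$ second observations lower the requirement for sub-constant error from $m\approx n^{1/4}$ to $m\approx n^{1/12}$, and this exponent is optimal.

The trade-off has two unexpected features. First, it is discontinuous: revisits are useless below the critical budget, and there the error can drop by a polynomial factor. Second, matching known variances takes second observations from nearly $n$ sources, but about $\sqrt{nm}$ revisits suffice if each also provides a third observation. Our lower bounds allow fully sequential choices. Our algorithm needs one round of revisits, and runs in nearly linear time in the sub-constant regime.

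## 1 INTRODUCTION

In linear regression we estimate a vector $\beta\in\mathbb{R}^d$ from measurements $y=\langle x,\beta\rangle+\eta$. When the measurements come from many sensors or annotators, each source has its own noise level, which is usually unknown. The standard benchmark for this situation is the *subset-of-signals* model of Liang and Yuan [2020]. It assumes that $m$ of the $n$ sources are *good*, meaning that their variance is at most 1, and it assumes nothing about the other variances. A learner who could identify the good sources would achieve error $\sqrt{d/m}$.

With one observation per source, not knowing the variances is expensive. Sub-constant error is possible only when $m$ exceeds roughly $d^{3/4}n^{1/4}$ [Compton and Valiant, 2024, Compton and Schramm, 2026]. Chaudhary and Bhaskara [2026] studied regression with a second observation from every source. For constant $d$ and $m\gg n^{5/6}$, they obtain sub-constant error by screening the sources with the first observations and estimating with the second.

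Their algorithm never reads the second observation of a source that fails the screening, so that observation need not have been collected. This suggests a question that, to our knowledge, has not been studied: *how many sources have to be observed twice, and which ones?* The choice matters. When $m\ll\sqrt n$, a uniformly random set of $\sqrt n$ sources usually contains no good source at all.

### 1.1 OUR RESULTS

**Problem Setup.** Fix a constant $t\ge2$. Source $i\in[n]$ has a covariate distribution $\mathcal D_i$, a noise level $\sigma_i>0$, and $t$ potential observations

$$y_i^{(j)}=\langle x_i^{(j)},\beta\rangle+\eta_i^{(j)},\qquad x_i^{(j)}\sim\mathcal D_i,\quad \eta_i^{(j)}\sim\mathcal N(0,\sigma_i^2),\quad j\in[t].$$

All covariates and noise terms are independent, and at least $m$ sources have $\sigma_i\le1$. The $\mathcal D_i$ are unknown and may differ. They are sub-Gaussian and non-degenerate in the sense of Section 2.

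The learner sees the first observation of every source. It then revisits at most $B$ sources, choosing each one using everything seen so far. A revisit reveals the remaining $t-1$ observations of that source. Thus $B=0$ and $B=n$ are the models with one and with $t$ observations per source.

Let $\mathcal E_t$ be the smallest $\ell_2$ error that a learner can guarantee with probability $2/3$ on every instance. Write $L=\ln n$. We assume throughout that $dL^{C_*}\le m\le n/8$ for a sufficiently large constant $C_*$. Define

$$\alpha=\frac{d^{3/2}n^{1/2}}{m^2},\qquad B^*=m\max\{1,\alpha\},\qquad a=\frac{d^{5/4}n^{5/12}}{mB^{2/3}},\qquad b=\frac dm\Big(\frac nB\Big)^{1/6},$$

and the three rates

$$\varepsilon_1=\max\{\alpha^{1/3},\alpha\},\qquad \varepsilon_2=\max\{a^{2/5},a,b^{1/2},b\},\qquad \varepsilon_3=\max\Big\{\Big(\frac{m\alpha}{B}\Big)^{1/3},\sqrt{\frac dm}\Big\}.$$

Our main result gives the value of second observations.

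**Theorem 1.1.** *Let $t=2$. If $B\le B^*/L^{C_*}$, then $\mathcal E_2=\tilde\Theta(\varepsilon_1)$. If $L^{C_*}B^*\le B\le n$, then $\mathcal E_2=\tilde\Theta(\varepsilon_2)$.*

When $\varepsilon_2\le1$, it equals

$$\max\Big\{\frac{d^{1/2}n^{1/6}}{m^{2/5}B^{4/15}},\ \sqrt{\frac dm}\Big(\frac nB\Big)^{1/12}\Big\}.$$

So if $m$ and $B$ are both at most $n^{1-\Omega(1)}$, the error is polynomially larger than with known variances.

When $\alpha>1$, the rate *jumps* at the critical budget $B^*$, from $\alpha$ to $\alpha^{1/6}$. For example, take constant $d$ and $m=n^{1/10}$. The optimal error stays at $n^{3/10}$ until $B\approx n^{2/5}$, and then falls to $n^{1/20}$. Informally, the first observations leave about $\sqrt{nd}$ indistinguishable candidates. Then $B$ revisits find about $mB/\sqrt{nd}$ good sources, and these are of little use until there are $d$ of them.

A third observation changes the trade-off polynomially, while a fourth does not.

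**Theorem 1.2.** *Let $t\ge3$. If $B\le B^*/L^{C_*}$, then $\mathcal E_t=\tilde\Theta(\varepsilon_1)$. If $L^{C_*}B^*\le B\le n$, then $\mathcal E_t=\tilde\Theta(\varepsilon_3)$.*

In particular, $\tilde O(\sqrt{nm})$ revisits now give the known-variance rate up to logarithms. For constant $d$, the two theorems give the following thresholds on $m$ for sub-constant error, again up to logarithms.

| Budget | $t=2$ | $t\ge3$ |
|---|---|---|
| $B\le n^{1/4}$ | $n^{1/4}$ | $n^{1/4}$ |
| $n^{1/4}\le B\le n^{1/2}$ | $n^{5/12}/B^{2/3}$ | $n^{1/2}/B$ |
| $n^{1/2}\le B\le n$ | $(n/B)^{1/6}$ | $1$ |

Finally, sequential choices are unnecessary.

**Theorem 1.3.** *The upper bounds in Theorems 1.1 and 1.2 are attained with probability $1-1/n$ by a learner that does not know $m$ and makes all its revisits in one batch. Whenever the stated rate is at most $L^{-C_*/3}$, it is attained with $\tilde O(nd\log(2+\max_i|y_i^{(1)}|))$ arithmetic operations.*

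The algorithm ranks the sources by their residuals under a pilot estimate. It revisits the source of rank $k$ with probability about $\min\{1,B/(kL)\}$, and then runs a descent on truncated residuals at all scales. The central step of the analysis, Lemma 3.3, limits how many sources can have two small residuals without revealing $\beta$ at some larger scale.

For $t=2$, the lower bound uses three noise levels. Besides the good sources and a background of standard deviation $S$, it has about $B$ *decoys* of standard deviation about $S(B/n)^{2/3}$. The decoys are too few to reveal $\beta$, but they have two small residuals often enough to mask the good sources.

### 1.2 RELATED WORK

Estimation with a separate unknown variance for each source goes back to Neyman and Scott [1948]. Finite-sample work includes Chierichetti et al. [2014], Pensia et al. [2019] and Han et al. [2026]. For mean estimation with $B=0$, the rate $\varepsilon_1$ is due to Liang and Yuan [2020] (lower bound) and Compton and Valiant [2024] (upper bound). For regression with $B=0$ and $m\gg d^{3/4}n^{1/4}$, Compton and Schramm [2026] attain $\alpha^{1/3}$ in polynomial time and prove a nearly matching lower bound. They also give evidence of computational hardness below that threshold.

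At $B=n$, our rate $\tilde O(\sqrt{d/m})$ improves the two-observation guarantee of Chaudhary and Bhaskara [2026]. It is the regression analogue of a theorem of Compton and Valiant [2024] on two-dimensional means. Our contribution is the trade-off between these endpoints.

Several of our ingredients come from these papers. Screening with one observation and estimating with another appears in both Compton and Valiant [2024] and Chaudhary and Bhaskara [2026]. Our descent is a variant of the residual-balance descent of Compton and Schramm [2026]. Section 3.3 uses modal comparisons in the tradition of Chernoff [1964]. Our instances without decoys follow the two-variance construction of Liang and Yuan [2020].

Measuring promising coordinates again is the principle of distilled sensing [Haupt et al., 2011]. Relative entropy arguments against adaptive sampling are standard in that area [Arias-Castro et al., 2013, Castro, 2014]. Bandit models of source selection [Masoumian et al., 2021, Bhat et al., 2026] allow many queries to one source, so that its variance can be learned. Active heteroskedastic regression [Chaudhuri et al., 2017] ties the variance to the covariate. In our setting the variances have no structure, and each source supplies only a constant number of observations.

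## 2 PRELIMINARIES AND ASSUMPTIONS

**Notation.** Constants may depend on $t$ and on the parameter $K$ below, and $n$ is sufficiently large. We use $\lesssim$ and $\asymp$ for comparisons up to constants. We write $f\preceq g$ if $f\le L^Cg$ for a constant $C$, which never depends on $C_*$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $L$. The residuals at $\theta\in\mathbb{R}^d$ are $e_i^{(j)}(\theta)=y_i^{(j)}-\langle x_i^{(j)},\theta\rangle$.

**Assumptions.** For a known constant $K\ge2$ and every unit vector $v$:

1. (Tails) Every source satisfies $\mathbb E_{x\sim\mathcal D_i}\exp(\langle x,v\rangle^2/K^2)\le2$.
2. (Spread) All but at most $2d$ sources satisfy $\mathbb E_{x\sim\mathcal D_i}\langle x,v\rangle^2\ge1$. We call the others *exceptional* for $v$.

For constant $d$, these follow from the assumptions of Chaudhary and Bhaskara [2026] after rescaling. Their covariates are bounded, and any $2d$ of them have $d$th singular value at least $c$ with probability $0.9$. Hence fewer than $2d$ sources have $\mathbb E\langle x,v\rangle^2<0.9c^2/(2d)$.

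With $\xi=\langle x,v\rangle$, the assumptions and the Paley–Zygmund inequality give

$$\mathbb E\xi^2\le K^2,\qquad \mathbb E\xi^4\le2K^4,\qquad \Pr[|\xi|\ge1/2]\gtrsim1\ \text{ for non-exceptional sources}.\tag{1}$$

**The variance profile.** Define

$$M(h)=|\{i:\sigma_i\le h\}|,\qquad N_j(h)=\sum_i\min\{1,h/\sigma_i\}^j.$$

Any residual of source $i$ lies in $[-h,h]$ with probability at most $\min\{1,h/\sigma_i\}$. The function $N_j$ is nondecreasing, $M\le N_j\le n$, and $N_j(ch)\le c^jN_j(h)$ for $c\ge1$. Checking one source at a time shows that, for $H\ge1$,

$$N_j(1)=j\int_1^H\frac{M(h)}{h^{j+1}}\,dh+\frac{N_j(H)}{H^j}.\tag{2}$$

**Lists and statistics.** For upper bounds we may assume $t\le3$. Give the sources independent uniform labels $U_i\in[0,1]$. A *list* is a set of the form

$$T=\{i:|e_i^{(1)}(\theta_0)|<\rho,\ U_i\le q\}.$$

A *pair* $(T,j)$ is either $([n],1)$, or a list together with an index $2\le j\le t$. For a pair and a width $h>0$, put

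$$A(\theta',\theta,h)=\{i\in T:\ |e_i^{(l)}(\theta')|\le h\text{ for all }l<j,\ \ |e_i^{(j)}(\theta)|\le h\},$$

$$G(\theta,h)=\frac1h\sum_{i\in A(\theta,\theta,h)}e_i^{(j)}(\theta)\,x_i^{(j)}.$$

Probabilities and expectations involving these objects are always computed with $(\theta_0,\rho,q,\theta',\theta,h)$ held fixed. Data-dependent values are substituted afterwards. The following uniform bound, proved in Appendix A, allows this.

**Lemma 2.1.** *There is $D\asymp dL^2$ such that, with probability at least $1-n^{-2}$, the following hold for all pairs and all parameter values:*

$$\Big|\sqrt{|A|}-\sqrt{\mathbb E|A|}\Big|\le\sqrt D,\qquad \|G-\mathbb EG\|\le\Xi:=\sqrt{D\,|A(\theta,\theta,h)|}+D.$$

*On the same event, $\|\beta\|\le R_0:=1+2\max_i|y_i^{(1)}|$.*

## 3 ONE ROUND OF REVISITS

Throughout this section we work on the event of Lemma 2.1.

### 3.1 DESCENT ON TRUNCATED RESIDUALS

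Let $C_0=4K^2$, and let $C_1>1$ and $\gamma\in(0,1/2]$ be the constants fixed in Appendix B. A pair *fires* at $(\theta,h)$ if $\|G(\theta,h)\|\ge C_1\Xi$.

> **Algorithm 1: Descend($\mathcal F$)**
>
> **Input:** A family $\mathcal F$ of pairs.
>
> 1. Set $\theta\leftarrow0$ and $R\leftarrow R_0$.
> 2. While $R>1/n$:
>    - If some pair in $\mathcal F$ fires at $(\theta,h)$ for some $h\ge C_0R$, take its vector $G$ and set $\theta\leftarrow\theta+\gamma R\,G/\|G\|$.
>    - In either case, set $R\leftarrow\sqrt{1-\gamma^2}\,R$.
>
> **Output:** $\theta$.

Call $\mathcal F$ *silent at scale $R$* if there is a $\theta$ with $R/2\le\|\theta-\beta\|\le R$ at which no pair in $\mathcal F$ fires for any $h\ge C_0R$.

**Lemma 3.1** (Descent). *The output of Algorithm 1 has error $O(R)$, where either $R=1/n$, or $R>1/n$ and $\mathcal F$ is silent at scale $R$.*

For a pair $(T,j)$, let $\omega_i$ be the probability that $i\in T$ and $|e_i^{(l)}(\theta')|\le h$ for all $l<j$. We say that the pair *has rate $q$ at width $h$* if, whenever $\|\theta'-\beta\|\le h/C_0$,

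$$\omega_i\le q\min\{1,h/\sigma_i\}^{j-1}\ \text{ for all }i,\qquad \omega_i\ge q/20\ \text{ if }\sigma_i\le h.\tag{3}$$

The pair $([n],1)$ has rate 1 at every width.

**Lemma 3.2** (Silence). *Suppose that $\mathcal F$ is silent at scale $R$, and that $(T,j)\in\mathcal F$ has rate $q$ at a width $h\ge C_0R$. Then $M(h)^2\lesssim D(h/R)^2N_j(h)/q$.*

Both lemmas are proved in Appendix B.

### 3.2 CHOOSING THE SOURCES TO REVISIT

> **Algorithm 2: Regression with Revisits**
>
> **Input:** The first observations and a budget $B$.
>
> 1. Set $\theta_0\leftarrow\mathrm{Descend}(\{([n],1)\})$. If $B<5L$, output $\theta_0$ and stop.
> 2. For $\ell=0,\dots,\lceil\log_2n\rceil$:
>    - Let $\rho_\ell$ be the $(2^\ell+1)$th smallest of the $|e_i^{(1)}(\theta_0)|$, or $\infty$ if $2^\ell\ge n$.
>    - Set $q_\ell=\min\{1,B/(10L\,2^\ell)\}$ and $T_\ell=\{i:|e_i^{(1)}(\theta_0)|<\rho_\ell,\ U_i\le q_\ell\}$.
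> 3. Revisit $\bigcup_\ell T_\ell$, aborting instead if this set has more than $B$ elements.
> 4. Let $\mathcal F$ consist of $([n],1)$ and all $(T_\ell,j)$ with $2\le j\le t$.
>
> **Output:** $\hat\theta=\mathrm{Descend}(\mathcal F)$.

Given the first observations, $|\bigcup_\ell T_\ell|$ is a sum of independent indicators with mean at most $B/5$. The algorithm therefore aborts with probability at most $(e/5)^B\le n^{-2}$. Below, statements about $j\ge2$ assume $B\ge5L$. Define

$$\Gamma_1(h)=1,\qquad \Gamma_2(h)=\Gamma_3(h)=1+\frac{N_1(h)+\sqrt{nd}}{B}.$$

The exponents in our theorems come from the next lemma.

**Lemma 3.3** (Profiles). *Let $h_0>0$ and $J\ge d$. Consider the conditions*

$$M(h)^2\preceq J\,(h/h_0)^2\,N_j(h)\,\Gamma_j(h)\quad\text{for all }h\ge h_0.\tag{4}$$

1. *If (4) holds for $j=1$, then $N_1(h_0)\preceq\sqrt{nJ}$.*
2. *If it holds for $j=1,2$, then $N_2(h_0)\preceq J(n/B)^{1/3}$.*
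3. *If it holds for $j=1,3$, then $N_3(h_0)\preceq J(1+\sqrt{nJ}/B)$.*

*Proof.* Rescale the $\sigma_i$ so that $h_0=1$, and put $N=\sqrt{nJ}$. Taking $H=n$ in (2) gives

$$N_j(1)\preceq1+\sup_{h\ge1}M(h)/h^j.\tag{5}$$

For $j=1$, condition (4) and $N_1\le n$ give $M(h)/h\preceq N$. This proves part 1. It follows that $N_1(h)\preceq hN$ and $\Gamma_j(h)\preceq1+hN/B$ for $h\ge1$.

For part 2, let $W=N_2(1)$, so that $N_2(h)\le h^2W$. Condition (4) for $j=2$ and for $j=1$ gives, respectively,

$$\frac{M(h)}{h^2}\preceq\sqrt{JW}+\sqrt{\frac{JWNh}{B}},\qquad \frac{M(h)}{h^2}\preceq\sqrt{\frac{JN}{h}}.$$

The first bound increases with $h$ and the second decreases. Combining them by $\min\{x+y,z\}\le x+\sqrt{yz}$ and applying (5), we get

$$W\preceq1+\sqrt{JW}+(J^3nW/B)^{1/4}.$$

Since $B\le n$, this implies $W\preceq J(n/B)^{1/3}$.

For part 3, let $V=N_3(1)$. Condition (4) gives $M(h)/h^3\preceq\sqrt{JV(1+N/B)}$, and (5) finishes the proof. ∎

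**Lemma 3.4** (Lists). *For every $h\ge1$ and $j\le t$, some pair $(T,j)\in\mathcal F$ has a rate $q$ at width $h$ with $1/q\preceq\Gamma_j(h)$.*

The proof is in Appendix C. We now bound the error of Algorithm 2.

Let $R$ be given by Lemma 3.1 for the last call to Descend, so that $\|\hat\theta-\beta\|\lesssim R$. Suppose $R>1/n$, and put

$$h_0=\max\{1,C_0R\},\qquad z=R/h_0\asymp\min\{1,R\},\qquad J=d/z^2.$$

Lemmas 3.2 and 3.4 give (4) for every $j\le t$. Also $m\le M(h_0)\le N_3(h_0)$. Substitute Lemma 3.3 into (4) at $h=h_0$ for $j=1,2$, and use its third part directly for $j=3$. This gives

$$
\begin{aligned}
j=1:&\quad m^2\preceq J\sqrt{nJ}=m^2\alpha/z^3,\\
j=2:&\quad m^2\preceq J^2(n/B)^{1/3}\big(1+\sqrt{nJ}/B\big)=m^2\big(b^2/z^4+a^2/z^5\big),\\
j=3:&\quad m\preceq J\big(1+\sqrt{nJ}/B\big)=d/z^2+m^2\alpha/(Bz^3).
\end{aligned}
$$

Solving for $z$, we obtain

$$\min\{1,R\}\preceq\varepsilon_j\qquad\text{for every }j\le t.\tag{6}$$

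This also holds when $R=1/n$, because every $\varepsilon_j\ge\sqrt{d/m}$.

If $\varepsilon_j\le L^{-C_*/3}$ and $C_*$ is large, then (6) forces $R<1$, and hence $\|\hat\theta-\beta\|\preceq\varepsilon_j$. This covers the whole second case of Theorem 1.2, where $\varepsilon_3\le L^{-C_*/3}$ holds automatically.

**Running time.** Descend makes $O(\log(nR_0))$ iterations over $O(L)$ pairs. For each pair, sort the sources by $\max_{l\le j}|e_i^{(l)}(\theta)|$. Between consecutive values, $A$ is constant and $\|G\|$ does not increase with $h$. It therefore suffices to test $h=C_0R$ and the sorted values above it. Prefix sums do this in $\tilde O(nd)$ operations.

### 3.3 A MODAL CORRECTION FOR LARGE ERRORS

The remaining regimes need one more step. It uses no new observations, and we make no claim about its efficiency. Call $\theta$ *admissible* if

$$\sqrt{|A(\theta',\theta',h)|}\le\sqrt{|A(\theta',\theta,h)|}+2\sqrt D$$

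for all $\theta'\in\mathbb{R}^d$, all $h\ge1$, and all pairs used in the last call to Descend. Let $\tilde\theta$ be an admissible point whose distance from $\hat\theta$ is within $1/n$ of the infimum.

**Lemma 3.5.** *We have $\|\tilde\theta-\beta\|\le2\|\hat\theta-\beta\|+1/n$ and $\|\tilde\theta-\beta\|\preceq\varepsilon_1$. If $B\ge L^{C_*}B^*$, then also $\|\tilde\theta-\beta\|\preceq\varepsilon_2$.*

The proof is in Appendix D. Together with Section 3.2, this proves Theorem 1.3 and all the upper bounds.

## 4 LOWER BOUNDS

Let every $\mathcal D_i$ be uniform on the sphere of radius $\sqrt d$. Draw the $\sigma_i$ independently, equal to $1,s,S$ with probabilities

$$p_1=\frac{2m}{n},\qquad p_2\in\Big\{0,\frac{B}{8n}\Big\},\qquad p_3=1-p_1-p_2\ge\frac12.$$

The sources with $\sigma_i=s$ are the decoys. Put $k=\max\{1,\lfloor d/(32L)\rfloor\}$, so that $d/L\lesssim k\le d$.

### 4.1 A STOPPED FANO INEQUALITY

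Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2I)$ density, in the dimension of its argument. A source whose noiseless responses form the vector $u\in\mathbb{R}^t$ has response density

$$P_u(y)=p_1\phi_1(y-u)+p_2\phi_s(y-u)+p_3\phi_S(y-u).$$

We compare $P_u$ with a reference density $Q$ that does not depend on $u$. A superscript 1 denotes the marginal of the first coordinate. Let $\kappa_u(y_1)$ be the relative entropy of the conditional law of $(y_2,\dots,y_t)$ given $y_1$ under $P_u$, with respect to that under $Q$. It measures the information in one revisit.

**Lemma 4.1.** *Let $w>0$ and $I,\lambda,\zeta\ge0$. Suppose that for every $u\in[-w,w]^t$ there is a function $\kappa_u^0\ge0$ with*

$$\kappa_u(y_1)\le\kappa_u^0(y_1)+\lambda+\zeta e^{-(y_1-u_1)^2/4},\qquad \mathrm{KL}(P_u^1\|Q^1)+\mathbb E_{P_u^1}\kappa_u^0\le I/n.$$

*Define the* cost *to be $I+B\lambda+\zeta(k+BL^2/w)$. If the cost is $O(k/L)$, then $\mathcal E_t\gtrsim w/L$.*

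The term with $\zeta$ describes revisits that are informative only when the first response is close to its noiseless value. A learner who knew $\beta$ could spend its whole budget on these. The lemma charges for only $k+BL^2/w$ of them, and this saving yields the jump at $B^*$. The proof is in Appendix E.

### 4.2 HIDING THE GOOD SOURCES

Given $\varepsilon\ge\sqrt{d/n}$, set $S=8\varepsilon\sqrt{n/d}$. When there are decoys, set

$$s=Sp_2^{2/3}=2\varepsilon\Big(\frac{B^2}{m^2\alpha}\Big)^{1/3}\le S/4.$$

**Lemma 4.2.** *Let $w\le\varepsilon/L$. In each case below, some reference density has cost $O(d/L^2+\Phi)$.*

*Without decoys, for any constant $t$:*

- *(a) If $w\le1$, then $\Phi=w^2\min\{m,\ d\varepsilon(m+B)/(m\alpha)\}$.*
- *(b) In general, $\Phi=\dfrac{d\varepsilon}{\alpha}\Big[1+\dfrac{\ln S}{m}\Big(k+\dfrac{BL^2}{w}\Big)\Big]$.*

*With decoys, for $t=2$ and $s\ge\max\{2,w\}$:*

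- *(c) If $w\le1$, then $\Phi=w^2d\Big[\dfrac\varepsilon\alpha+\min\Big\{\dfrac{\varepsilon^2}{b^2},\dfrac{\varepsilon^3}{a^2}\Big\}\Big]$.*
- *(d) In general, $\Phi=d\Big[\dfrac\varepsilon\alpha+\min\Big\{\dfrac{\varepsilon^2}{b^2},\ \dfrac{\varepsilon^3}{a^2}\Big(\dfrac kB+\dfrac{L^2}{w}\Big)\Big\}\Big]$.*

The proof is in Appendix F. Since $d/L^2=O(k/L)$, it remains to choose $\varepsilon$ and $w$ so that $\Phi=O(k/L)$.

**The rate $\varepsilon_3$.** Let $B\ge m$. Take $\varepsilon=\varepsilon_3$ and $w=\min\{1,\varepsilon\}/L$. Part (a) gives $\Phi\le2dw^2/\varepsilon^2\le2d/L^2$, so

$$\mathcal E_t\gtrsim\min\{1,\varepsilon_3\}/L^2.\tag{7}$$

If $B\ge B^*$, then $\varepsilon_3\le1$, and this is the required bound.

**The rate $\varepsilon_1$.** Let $B\le B^*/L^6$. If $\alpha<L^2$, then $B\le m$. Since $\mathcal E_t$ is nonincreasing in the budget, (7) at budget $m$ gives $\mathcal E_t\succeq\min\{1,\alpha^{1/3}\}\succeq\varepsilon_1$.

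If $\alpha\ge L^2$, take $\varepsilon=\alpha/L^2$ and $w=\varepsilon/L$. Then $\ln S\lesssim L$, and part (b) gives

$$\Phi\lesssim\frac d{L^2}+\frac{dk}{mL}+\frac{dBL^4}{m\alpha}\lesssim\frac kL.$$

Hence $\mathcal E_t\gtrsim\alpha/L^4$.

**The rate $\varepsilon_2$.** Let $t=2$ and $B\ge B^*$, and use decoys. We have

$$a=\alpha^{5/6}(m/B)^{2/3}\le\alpha^{5/6},\qquad b=\alpha^{2/3}\big(m^2/(nB)\big)^{1/6}\le\alpha^{2/3}.\tag{8}$$

First suppose $\max\{a,b\}\le L^3$. Take $\varepsilon=\max\{a^{2/5},b^{1/2}\}$ and $w=\min\{1,\varepsilon\}/L$. By (8), $\varepsilon^3\le\alpha$ and $s\ge2(B/m)^{2/5}\ge2$. Also $\min\{\varepsilon^4/b^2,\varepsilon^5/a^2\}=1$. Part (c) gives $\Phi\le2dw^2/\varepsilon^2\le2d/L^2$. Hence $\mathcal E_2\succeq\min\{1,\varepsilon\}\succeq\varepsilon_2$.

Now suppose $\max\{a,b\}>L^3$. Take $\varepsilon=\max\{a,b\}/L^3>1$ and $w=\varepsilon/L$. Since $B^2\ge m^2\alpha$, we have $s\ge2\varepsilon$. By (8), $\varepsilon\le\alpha/L^3$, and therefore $B\ge m\alpha\ge d\varepsilon$. In part (d), use the first term of the minimum if $b\ge a$, and the second otherwise. This gives

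$$\Phi\lesssim d/L^3+k/L^6\lesssim k/L.$$

Hence $\mathcal E_2\gtrsim\varepsilon_2/L^5$. This completes the proofs of Theorems 1.1 and 1.2.

## 5 CONCLUSION AND OPEN PROBLEMS

We determined, up to logarithmic factors, how the error of subset-of-signals regression depends on the number of revisited sources. One round of rank-based sampling is as good as any sequential strategy. Under a budget, two and three observations per source are polynomially different.

Three questions remain. We locate the jump at $B^*$ only within a polylogarithmic window, and we do not know how sharp it is. The modal correction is not known to be efficient for growing $d$. The evidence of Compton and Schramm [2026] suggests a real obstacle at $B=0$, and one may ask how it changes with $B$. Finally, our bounds are worst-case over the variances, and the best use of revisits for a given variance profile is open.

# Appendix

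## A PROOF OF LEMMA 2.1

**Counts.** We use the classical relative deviation argument [Vapnik, 1998], which does not need identical distributions. Let $Z_i\in\mathbb{R}^{t(d+1)+1}$ consist of $U_i$ and all potential observations of source $i$. Let $\mathcal C$ be the class of intersections of at most ten open or closed halfspaces. Each set $A$ in the lemma is $\{i:Z_i\in E\}$ for some $E\in\mathcal C$. By Sauer's lemma, $\mathcal C$ has $n^{O(d)}$ traces on any $2n$ points.

For $E\in\mathcal C$, let $\nu$ count the $Z_i$ in $E$, let $\mu=\mathbb E\nu$, and let $\nu'$ be the count for independent copies $Z_i'$. Since $\operatorname{Var}\nu'\le\mu$, we have $|\sqrt{\nu'}-\sqrt\mu|\le2$ with probability at least $3/4$. Therefore

$$\Pr\big[\exists E:|\sqrt\nu-\sqrt\mu|>\tau+2\big]\le\tfrac43\Pr\big[\exists E:|\nu-\nu'|>\tau\sqrt{\nu+\nu'}\big].$$

Swap each $Z_i$ with $Z_i'$ independently with probability $1/2$, and apply Hoeffding's inequality to each trace. The right side is at most $n^{O(d)}e^{-\tau^2/2}$. So for some $D_0\asymp dL$, with probability $1-n^{-3}$, every $E\in\mathcal C$ satisfies

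$$|\sqrt\nu-\sqrt\mu|\le\sqrt{D_0},\qquad\text{and hence}\qquad|\nu-\mu|\le2\sqrt{D_0\nu}+D_0.\tag{9}$$

**Vectors.** Fix a unit vector $v$, and write $\xi=\langle x^{(j)},v\rangle$ and $e=e^{(j)}(\theta)$. Then

$$\frac eh\,\xi\,\mathbb 1\{|e|\le h\}=\sum_{\epsilon,\epsilon'\in\{\pm1\}}\epsilon\epsilon'\int_0^1\!\!\int_0^\infty\mathbb 1\{zh<\epsilon e\le h\}\,\mathbb 1\{\epsilon'\xi>u\}\,du\,dz.$$

Intersect each event in the integrand with the list condition and the conditions on earlier residuals. The result is in $\mathcal C$, and its count is at most $|A(\theta,\theta,h)|$. Put $u_0=4K\sqrt L$. By (9), the range $u\le u_0$ contributes at most $4u_0(2\sqrt{D_0|A|}+D_0)$ to $|\langle G-\mathbb EG,v\rangle|$.

The range $u>u_0$ contributes at most $f(v)+\mathbb Ef(v)$, where

$$f(v)=\sum_i\big(|\langle x_i^{(j)},v\rangle|-u_0\big)_+.$$

For $z>2\sqrt L$ we have $\exp(2z)\le8n^{-2}\exp(z^2)$. The tail assumption thus gives $\mathbb E\exp(f(2v)/K)\le(1+16/n^2)^n\le2$. In particular, $\mathbb Ef(v)\le K$.

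Take a $1/2$-net of the unit sphere with at most $5^d$ points. With probability $1-n^{-3}$, every point $v$ of the net has $f(2v)\lesssim d+L$. The function $f$ is convex, and the unit ball lies in the convex hull of twice the net. So $f(v)\lesssim d+L$ for all unit $v$. This proves the vector bound with $D\asymp dL^2$.

**The initial radius.** By (1) and the symmetry of the noise, at least $n-2d$ sources independently have constant probability of satisfying $|y_i^{(1)}|\ge\|\beta\|/2$. Thus $\|\beta\|\le R_0$ except with probability $e^{-\Omega(n)}$. ∎

## B PROOFS OF LEMMAS 3.1 AND 3.2

**The expected statistic.** For $\eta\sim\mathcal N(0,\sigma^2)$, let $g(u)=\mathbb E[(u+\eta)\mathbb 1\{|u+\eta|\le h\}]$ and $\tau=\min\{1,h/\sigma\}^3$. The function $g$ is odd. We claim that

$$0\le g(u)\le\tau u\ \ \text{ for }u\ge0,\qquad g(u)\gtrsim\tau u\ \ \text{ for }0\le u\le h/2.\tag{10}$$

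For $u\ge0$,

$$g(u)=\int_0^hz\,\phi_\sigma(z-u)\big(1-e^{-2zu/\sigma^2}\big)\,dz.$$

Extending the integral to infinity gives $g(u)\le u$. The bounds $\phi_\sigma\le1/\sigma$ and $1-e^{-x}\le x$ give $g(u)\le uh^3/\sigma^3$.

For the lower bound, use $1-e^{-x}\ge\min\{1,x\}/2$. If $\sigma\ge h$, the integrand is $\gtrsim z^2u/\sigma^3$ on $[0,h]$. If $\sigma<h$, restrict to $[u+\sigma/4,u+\sigma/2]\subseteq[0,h]$. This interval has constant Gaussian mass, and on it $z(1-e^{-2zu/\sigma^2})\ge u/16$. This proves (10).

Now write $\beta-\theta=rv$ with $\|v\|=1$, and let $h\ge C_0r$. Put $\Lambda=\sum_i\omega_i\min\{1,h/\sigma_i\}^3$, with $\omega_i$ evaluated at $\theta'=\theta$. The $j$th observation is independent of the event defining $\omega_i$. So, with $g_i$ denoting $g$ at $\sigma=\sigma_i$,

$$\mathbb EG=\frac1h\sum_i\omega_i\,\mathbb E_{x\sim\mathcal D_i}\big[g_i(r\langle x,v\rangle)\,x\big].$$

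By (1), a non-exceptional source has $\mathbb E[\xi^2\mathbb 1\{|\xi|\le2K^2\}]\ge1/2$. When $|\xi|\le2K^2$, we have $r|\xi|\le h/2$. Hence (10) and Cauchy–Schwarz give a constant $c\in(0,1]$ with

$$\|\mathbb EG\|\le K^2\frac rh\Lambda,\qquad\langle\mathbb EG,v\rangle\ge c\,\frac rh(\Lambda-2d).\tag{11}$$

**Proof of Lemma 3.1.** Set $c_0=c/K^2$, $C_1=6/c_0$ and $\gamma=c_0/2$. We may assume $D\ge2d$. By (11) and Lemma 2.1,

$$\langle G,v\rangle\ge c_0\|\mathbb EG\|-2d-\Xi\ge c_0\|G\|-3\Xi.$$

So a firing pair has $\langle G,v\rangle\ge\gamma\|G\|$.

Suppose that $r\le R$ at the start of an iteration and that a pair fires. The new squared error is at most $r^2-2\gamma^2Rr+\gamma^2R^2$. This is convex in $r$, so on $[0,R]$ it is at most $(1-\gamma^2)R^2$. Thus the invariant $\|\theta-\beta\|\le R$, which holds initially, survives every iteration in which a pair fires.

If the invariant never fails, the final error is at most $1/n$. Otherwise, consider the first iteration that breaks it, and let $R$ be the radius at its start. No pair fired, and $R\ge\|\theta-\beta\|>\sqrt{1-\gamma^2}R\ge R/2$. So $\mathcal F$ is silent at scale $R$. The later step lengths are bounded by a geometric series with sum $O(R)$. ∎

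**Proof of Lemma 3.2.** Let $\theta$ witness the silence. By (3), $\Lambda\ge qM(h)/20$ and $\mathbb E|A|\le qN_j(h)$. The pair does not fire, so $\|\mathbb EG\|\le(C_1+1)\Xi$. Then (11) and Lemma 2.1 give

$$\frac Rh\,qM(h)\lesssim\sqrt{DqN_j(h)}+D.$$

If $qN_j(h)\ge D$, the last term can be absorbed. If $qN_j(h)<D$, the left side is at most $qN_j(h)\le\sqrt{DqN_j(h)}$ anyway. Squaring proves the lemma. ∎

## C PROOF OF LEMMA 3.4

The case $j=1$ is immediate. Let $j\ge2$ and $r_0=\|\theta_0-\beta\|$.

If $r_0>1$, Lemma 3.1 shows that $\{([n],1)\}$ is silent at some scale $R\gtrsim r_0$. Lemma 3.2 then gives (4) for $j=1$, with $h_0=C_0R$ and $J=d$. By Lemma 3.3, $N_1(r_0)\preceq\sqrt{nd}$. If $r_0\le1$, then $r_0\le h$. In both cases, $\rho=4K\max\{h,r_0\}$ satisfies

$$N_1(\rho)\preceq N_1(h)+\sqrt{nd}.$$

By Lemma 2.1, the number $n_\rho$ of sources with $|e_i^{(1)}(\theta_0)|\le\rho$ is at most $2N_1(\rho)+2D$. Choose the least $\ell\ge0$ with $2^\ell\ge n_\rho$. Then $\rho_\ell>\rho$ and $1/q_\ell\preceq\Gamma_j(h)$.

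It remains to check (3) for $(T_\ell,j)$ with $q=q_\ell$. The upper bound follows by dropping the condition on $e_i^{(1)}(\theta_0)$. For the lower bound, let $\sigma_i\le h$. The event defining $\omega_i$ occurs if all of the following hold:

- $U_i\le q_\ell$;
- $|\langle x_i^{(1)},\beta-\theta_0\rangle|\le\rho/2$;
- $|\langle x_i^{(l)},\beta-\theta'\rangle|\le h/2$ and $|\eta_i^{(l)}|\le h/2$ for every $l<j$.

By (1) and Markov's inequality, each covariate condition fails with probability at most $1/4$. Each noise condition holds with probability at least $0.38$. Since $j\le3$, we get $\omega_i\ge q_\ell\cdot\frac12\cdot\frac34\cdot0.38^2\ge q_\ell/20$. ∎

## D PROOF OF LEMMA 3.5

Among intervals of a given length, a centered Gaussian gives the most mass to the centered one. Hence $\mathbb E|A(\theta',\theta,h)|$ is maximized at $\theta=\beta$. By Lemma 2.1, $\beta$ is admissible. It follows that

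$$r:=\|\tilde\theta-\beta\|\le2\|\hat\theta-\beta\|+1/n\lesssim R,$$

with $R$ as in Section 3.2. If $r\le6$, then $r\lesssim\min\{1,R\}$, and (6) finishes the proof.

Otherwise, put $H=r/6>1$. In the notation of Section 3.2, we now have $J\asymp d$ and $h_0\gtrsim H$. Lemma 3.3 gives

$$N_1(H)\preceq\sqrt{nd},\qquad N_2(H)\preceq d(n/B)^{1/3}.\tag{12}$$

Put $\bar\Gamma_1=1$ and $\bar\Gamma_2=1+\sqrt{nd}/B$. Fix $j\in\{1,2\}$ and $h\in[1,H]$. Lemma 3.4 and (12) supply a pair of rate $q$ at width $h$, with $1/q\preceq\bar\Gamma_j$. For this pair, let $\mu=\mathbb E|A(\beta,\beta,h)|$ and $\tilde\mu=\mathbb E|A(\beta,\tilde\theta,h)|$.

Every source contributes a nonnegative amount to $\mu-\tilde\mu$. Consider a source with $\sigma_i\le h$ that is not exceptional for the direction of $\beta-\tilde\theta$. By (1), it has $|\langle x,\beta-\tilde\theta\rangle|\ge3h$ with constant probability. A shift of this size lowers the mass of $[-h,h]$ from at least $0.68$ to at most $0.03$. Since $M(h)\ge m\ge4d$, we obtain $\mu-\tilde\mu\gtrsim qM(h)$.

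On the other hand, admissibility and Lemma 2.1 give $\sqrt\mu-\sqrt{\tilde\mu}\le4\sqrt D$. So $\mu-\tilde\mu\le8\sqrt{D\mu}\le8\sqrt{DqN_j(h)}$. Combining the two bounds,

$$M(h)^2\preceq d\,\bar\Gamma_j\,h^jN_j(1)\qquad\text{for }1\le h\le H.\tag{13}$$

Substituting (13) into (2) gives $N_j(1)\preceq\sqrt{d\bar\Gamma_jN_j(1)}+N_j(H)/H^j$. Hence $N_j(1)\preceq d\bar\Gamma_j+N_j(H)/H^j$. Now (13) at $h=1$ yields

$$m^2\preceq(d\bar\Gamma_j)^2+d\,\bar\Gamma_j\,N_j(H)/H^j.$$

We have $d\bar\Gamma_1/m\le L^{-C_*}$. If $B\ge L^{C_*}B^*$, we also have $d\bar\Gamma_2/m=d/m+m\alpha/B\le2L^{-C_*}$. For large $C_*$, the first term on the right can therefore be absorbed into the left side. By (12), what remains is $H\preceq\alpha$ for $j=1$, and $H^2\preceq b^2+a^2$ for $j=2$. ∎

## E PROOF OF LEMMA 4.1

**The design and the prior.** A standard Gaussian vector is the product of our spherical covariate $x$ and an independent scalar whose square has mean 1. By Jensen's inequality, every orthogonal projection $\Pi$ satisfies

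$$\mathbb E\exp(\|\Pi x\|^2/4)\le2^{\operatorname{rank}(\Pi)/2}.\tag{14}$$

Since $x$ is isotropic, the assumptions of Section 2 hold.

Let $r=w/L$ and draw $\beta\sim\mathcal N(0,r^2I_d/d)$. We give the learner the array $X$ of all covariates in advance, which can only help it. Let $\mathcal G$ be the event that:

1. $|\langle x_i^{(j)},\beta\rangle|\le w$ for all $i,j$;
2. any $k$ of the vectors $x_i^{(1)}$ have Gram determinant at least $(d/2)^k$.

Each inner product in the first condition is $\mathcal N(0,r^2)$, so that condition holds with probability $1-o(1)$. The second is trivial when $k=1$. When $k\ge2$, it holds if each $x_i^{(1)}$ has squared distance at least $d/2$ from the span of any $k-1$ others. By (14), this fails with probability at most $n^k2^{k/2}e^{-d/8}=o(1)$. Thus $\Pr[\mathcal G]=1-o(1)$. Also, at least $m$ sources have $\sigma_i=1$ with probability $1-o(1)$.

**Stopping.** Call source $i$ *near* if $|e_i^{(1)}(\beta)|\le L$. Put $f=\lceil k+2e^{10}BL/r\rceil$. Halt the learner just before it would revisit a near source for the $(f+1)$th time. Let $E$ be the event that the learner is halted, or that it outputs a point within $e^{-11}r$ of $\beta$. If the original learner would achieve this accuracy, then $E$ occurs.

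Draw $(X,\beta)$ conditionally on $\mathcal G$. Let $\bar P$ be the joint law of $(X,\beta)$ and the halted transcript, including the learner's random seed. Let $\bar Q$ be the corresponding law when the response vectors of the sources are drawn independently from $Q$.

Given $(X,\beta)$, the sources are independent under both laws. The choices of the learner and the halting rule are the same functions of the transcript under both. By the chain rule, each revisit adds its value of $\kappa_u$ to the relative entropy. Bound the sum of $\kappa_u^0$ over revisited sources by its sum over all sources. This gives

$$\mathrm{KL}(\bar P\|\bar Q)\le I+B\lambda+\zeta\big(f+ne^{-L^2/4}\big)=O(k/L)\le k.$$

**The reference experiment.** Before conditioning on $\mathcal G$, the *unhalted* run on responses from $Q$ is independent of $\beta$. Fix this run and an $X$ satisfying the second condition of $\mathcal G$, and take probabilities over $\beta$.

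The output is within $e^{-11}r$ of $\beta$ with probability at most $\Pr[\chi_d^2\le e^{-22}d]\le e^{-10d}$.

For any $k$ sources, the vector of values $\langle x_i^{(1)},\beta\rangle$ has density at most $r^{-k}$, by the determinant bound. So all $k$ are near with probability at most $(2L/r)^k$. Let $F$ be the number of revisited sources that are near. If $B=0$, then $F=0$. Otherwise, Markov's inequality applied to $\binom Fk$ gives

$$\Pr[F>f]\le\frac{\binom Bk(2L/r)^k}{\binom fk}\le\Big(\frac{2BL}{r(f-k)}\Big)^k\le e^{-10k}.$$

Hence $\bar Q(E)\le2e^{-10k}/\Pr[\mathcal G]\le e^{-8k}$. By data processing,

$$\bar P(E)\le\frac{\mathrm{KL}(\bar P\|\bar Q)+\ln2}{8k}\le\frac14.$$

Averaged over instances with at least $m$ good sources, the learner therefore achieves error $e^{-11}r$ with probability at most $1/4+o(1)$. This proves $\mathcal E_t\gtrsim r=w/L$. ∎

## F PROOF OF LEMMA 4.2

Write $P=P_u=P_1+P_2+P_3$ for the three weighted components. Take $Q=Q_1+Q_2+Q_3$, with $Q_2=p_2\phi_s$ and $Q_3=p_3\phi_S$. In parts (a) and (c), let $Q_1=p_1\phi_1$. In parts (b) and (d), let $Q_1=p_1\phi_S$. Note that $S\ge\max\{8,w\}$.

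**Splitting the cost.** The function $\psi(p,q)=p\ln(p/q)-p+q$ satisfies $0\le\psi(p,q)\le(p-q)^2/q$. Also, $P^1\kappa_u=\int\psi(P,Q)\,dy_2\cdots dy_t-\psi(P^1,Q^1)$. Therefore

$$\mathrm{KL}(P^1\|Q^1)\le3\sum_\ell\int\frac{(P_\ell^1-Q_\ell^1)^2}{Q^1},\qquad \kappa_u\le3\sum_\ell\frac{\chi_\ell}{P^1},$$

where

$$\chi_\ell(y_1)=\int\frac{(P_\ell-Q_\ell)^2}{Q}\,dy_2\cdots dy_t.$$

We call $n$ times the $\ell$th integral in the first bound the *initial cost* of component $\ell$. Its *revisit cost* can be charged in either of two ways. Placing $\chi_\ell/P^1$ in $\kappa_u^0$ costs $n\int\chi_\ell$, and placing it in $\lambda$ costs $B\sup(\chi_\ell/P^1)$.

We use two Gaussian estimates, valid in dimension $p\le t$ when $\|u\|_\infty\le w\le\sigma$:

$$\frac{(\phi_\sigma(y-u)-\phi_\sigma(y))^2}{\phi_\sigma(y)}\lesssim\frac{w^2}{\sigma^{2+p}}\,e^{-\|y\|^2/(4\sigma^2)},\qquad \phi_\sigma(y\pm u)\gtrsim\sigma^{-p}e^{-\|y\|^2/\sigma^2}.\tag{15}$$

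For the first, scale to $\sigma=1$ and use $(e^{\langle y,u\rangle-\|u\|^2/2}-1)^2\lesssim w^2e^{C\|y\|}$. The second follows from $\|y\pm u\|^2\le2\|y\|^2+2\|u\|^2$. We also use $Q^1\ge\phi_S/2$ and $P^1(y_1)\ge\phi_S(y_1-u_1)/2$.

**A shifted component.** Consider a component $p_\ell\phi_\sigma(y-u)$ with reference $p_\ell\phi_\sigma(y)$, where $\sigma\ge w$. Using $Q\ge Q_\ell$ and (15), and charging to $\kappa_u^0$, its total cost is

$$O(np_\ell w^2/\sigma^2).\tag{16}$$

If $\sigma\le S/2$, there is a second bound. By (15),

$$(P_\ell^1-Q_\ell^1)^2\lesssim\frac{p_\ell^2w^2}{\sigma^4}e^{-3y_1^2/(4\sigma^2)},\qquad \chi_\ell\lesssim\frac{p_\ell w^2}{\sigma^3}e^{-y_1^2/(4\sigma^2)}.$$

Both $P^1$ and $Q^1$ are $\gtrsim S^{-1}e^{-y_1^2/(4\sigma^2)}$. Charging revisits to $\lambda$, we get

$$\text{initial cost}\lesssim np_\ell^2Sw^2/\sigma^3,\qquad\text{revisit cost}\lesssim Bp_\ell Sw^2/\sigma^3.\tag{17}$$

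By (16), the background component costs $O(nw^2/S^2)=O(d/L^2)$. For the decoys, $s^3=S^3p_2^2$ and $B=8np_2$, so (17) gives the same bound.

It remains to treat the good component. When there are decoys, put $V=p_1^2s^2/p_2$. Direct substitution gives

$$np_1^2S\asymp\frac{d\varepsilon}{\alpha},\qquad p_1S\asymp\frac{d\varepsilon}{m\alpha},\qquad nV\asymp\frac{d\varepsilon^2}{b^2},\qquad BSV\asymp\frac{d\varepsilon^3}{a^2}.\tag{18}$$

**Part (a).** Apply the better of (16) and (17) with $\sigma=1$, and use (18).

**Part (c).** By (17), the initial cost is $O(w^2np_1^2S)$. For revisits, bound $Q$ below by the decoy component $Q_2$. Since $t=2$ and $s\ge2$, (15) gives

$$\frac{(P_1-Q_1)^2}{Q_2}\lesssim Vw^2e^{-\|y\|^2/2},\qquad\text{so}\qquad\chi_1\lesssim Vw^2e^{-y_1^2/2}.$$

The better of the two charges is $O(w^2\min\{nV,BSV\})$. Now use (18).

**Part (d).** Use $(P_1-Q_1)^2\le P_1^2+Q_1^2$, and likewise for the marginals. The terms containing $Q_1^2$ cost $O(np_1^2)$, since $Q\ge\phi_S/2$. By (15), $Q^1\gtrsim S^{-1}e^{-(y_1-u_1)^2/4}$. Thus the initial cost and these terms together are $O(np_1^2S)$.

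Since $s\ge\max\{2,w\}$, (15) also gives $Q_2\gtrsim p_2s^{-2}e^{-\|y-u\|^2/4}$. Hence

$$\int\frac{P_1^2}{Q}\,dy_2\lesssim Ve^{-3(y_1-u_1)^2/4}.$$

Charging this term to $\kappa_u^0$ costs $O(nV)$. Alternatively, dividing it by $P^1$ gives at most $\zeta e^{-(y_1-u_1)^2/4}$ with $\zeta\lesssim SV$. Take the better option and use (18).

**Part (b).** Here $Q=\phi_S$, and the initial costs are bounded as in part (d). Under $P$, the conditional probability that the source has $\sigma_i=1$, given $y_1$, is

$$\pi(y_1)\le\frac{2p_1\phi_1(y_1-u_1)}{\phi_S(y_1-u_1)}\le2p_1S\,e^{-(y_1-u_1)^2/4}.$$

Convexity of relative entropy and the formula for two Gaussians give

$$\kappa_u(y_1)\le(t-1)\Big(\pi(y_1)\ln S+\frac{w^2}{2S^2}\Big).$$

Place the constant term in $\kappa_u^0$, at cost $O(d/L^2)$. The other term gives $\zeta\lesssim p_1S\ln S$, and (18) completes the proof. ∎
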